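# Research funding in the presence of gift authorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navascués and Budroni showed that, in an idealized model, funding research units in proportion to their recent output yields at least half of the optimal productivity, and that a lone unit in a large community cannot profit from timing its publications. We ask how much of this survives when units can credit their results to one another. We consider $N$ units, no funding caps, and deterministic policies, with any amount of memory, under which honest budgets stay positive and have long-run averages. As in the original model, cheaters may start with any finite stock of unpublished results. We prove that every such policy that guarantees a constant fraction of the optimum lets at most two units, in some population, multiply their joint funding by $\Omega(\ln N/\ln\ln N)$. For every fixed fraction below $1/2$, a damped proportional rule attains this order. If the guaranteed fraction $\rho$ tends to zero while $\Lambda=\ln N/\ln(1/\rho)$ diverges, the least possible gain of a pair is $(1+o(1))\Lambda/\ln\Lambda$. Against coalitions of unrestricted size, a bounded gain forces $\rho=O(\ln^3N/N)$, which is barely better than dividing the budget equally.

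## I. Introduction

An agency that pays for past results has to rely on what scientists declare. They decide when a result appears, and they also decide whose name appears on it. The second freedom is easy to abuse. A group whose output would hardly suffer from a budget cut can hand some of its papers to a colleague who turns money into results more readily.

Navascués and Budroni [1] introduced a model in which the effect of such behavior can be measured. Each of $N$ research units converts funds into output through an unknown concave function, and an agency divides a fixed budget in successive grant calls. Their simplest policy, the *rule of three*, makes each grant proportional to the unit's latest output. Under a curvature condition, it converges to a configuration with at least half of the optimal productivity. They also showed that a single member of a large, nearly stationary community gains nothing by delaying its publications. They mention coalitions as a remaining way to attack the rule, but do not analyze them.

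There is reason to hope that coalitions are harmless. When a sum is divided once, in proportion to fixed claims, a group gains nothing by moving claims among its members. Properties of this kind underlie the characterizations of proportional rules by Ju, Miyagawa and Sakai [2] and by Chen, Papadimitriou and Roughgarden [3]. In research funding, however, this year's award produces next year's claim. We will see that this feedback lets two units multiply their funds under the rule of three by a factor of order $\sqrt N$.

Could a better policy avoid the problem? We study all deterministic policies under which honest units receive positive budgets with well-defined long-run averages. We call the fraction of the optimum that a policy guarantees its *efficiency*. We call the largest factor by which a coalition can multiply its joint funding the *gain*. As in [1], cheaters may hold any finite initial stock of results. Our findings are the following.

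1. No such policy has both constant efficiency and bounded gain, even against pairs. Constant efficiency forces a gain of order at least $\ln N/\ln\ln N$.
2. For every constant efficiency below $1/2$, this order is attained by raising each output to a power slightly below one before applying the rule of three. For efficiencies that vanish more slowly than every inverse power of $N$, this policy also attains the optimal leading constant.
3. Against coalitions of any size, beating equal division by any fixed power of $N$ already forces a gain of order $\ln N/\ln\ln N$. A gain of the same order suffices for 49% of the optimum.

These results concern the exact dynamics of a finite population. We do not use the large-community approximation of [1].

The closest impossibility result that we know is due to Schummer [4]. He showed that, on sufficiently rich domains, a mechanism in which no agent can profitably bribe another must be constant. His agents report valuations freely, whereas ours must produce what they declare, and his theorem concerns exact immunity, whereas ours bound the size of the gain. Measuring manipulation by a ratio follows Chen, Deng and Zhang [5]. Shah [6] has recently designed submission quotas that resist spurious coauthors, in a setting without feedback from funds to output. We know of no earlier bound on coalitions in the model of [1].

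Sect. II sets up the model and exhibits the attack on the rule of three. Sect. III gives the lower bound for pairs, and Sect. IV the matching policy. Sect. V treats large coalitions, and Sect. VI examines the assumptions. The theorems are proved in the appendices.

## II. Policies and coalitions: definitions

We take the budget per term to be $1$, with no individual caps (the *free funding conditions* of [1]). A *population* is a list $g=(g_1,\dots,g_N)$, $N\ge2$, of concave, non-decreasing productivity functions on $[0,\infty)$, with $g_i(0)=0$ and $g_i(x)>0$ for $x>0$. Its optimal productivity is

$$g^\star=\sup\Big\{\sum_i g_i(x_i):\ x_i\ge0,\ \sum_i x_i\le1\Big\}.$$

Our lower bounds use only the two kinds of function with which [1] shows that its factor $1/2$ is tight. These are *linear* functions $sx$, and *flat* functions, equal to a constant for all $x>0$.

In term $k=0,1,\dots$, unit $i$ receives $x_i^k$, produces $g_i(x_i^k)$ and declares an output $d_i^k\ge0$. It is *honest* if it always declares what it produces. A *policy* chooses $x^k$ as a deterministic function of all earlier declarations, subject to $x_i^k\ge0$ and $\sum_ix_i^k\le1$. It need not treat the units symmetrically.

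We call a policy *regular* if, in every population of honest units,

- (a) $x_i^k>0$ for all $i$ and $k$;
- (b) the long-run budgets $\bar x_i(g)=\lim_{T\to\infty}\frac1T\sum_{k<T}x_i^k$ exist.

No minimum size is imposed in (a), and the budgets themselves may oscillate forever. The policy has *efficiency at least* $\rho\in(0,1]$ if every honest population satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\sum_i g_i(x_i^k)\ \ge\ \rho\,g^\star .$$

Now let a set $C$ of units collude while the rest stay honest. The coalition starts with an arbitrary finite stock $g^+\ge0$ of undeclared results. It may publish each result whenever it likes, under the name of any one member. A *strategy* is thus any choice of stock and declarations such that

$$\sum_{k<T}\sum_{i\in C}d_i^k\ \le\ g^++\sum_{k<T}\sum_{i\in C}g_i(x_i^k)\qquad\text{for all }T. \tag{1}$$

Nothing is fabricated or counted twice, and each grant is spent by its recipient. For $|C|=1$ these are the declaration strategies of [1, Sect. VII].

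Write $\bar x_C=\sum_{i\in C}\bar x_i$. The *gain* $R_m$ of a regular policy is the least $R\ge1$ such that

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\sum_{i\in C}x_i^k\ \le\ R\,\bar x_C(g) \tag{2}$$

for all populations, all coalitions with $|C|\le m$ and all strategies. If there is no such $R$, the gain is infinite. Finally, $R^\star_m(N,\rho)$ denotes the infimum of $R_m$ over regular policies of efficiency at least $\rho$. For comparison, equal division has gain $1$ and efficiency $1/N$.

### Example

The rule of three is $x_i^{k+1}=d_i^k/\sum_jd_j^k$. Put $a=1/N$. Let unit 1 have productivity $(1-a)x+a^2$ for $x>0$, and let every other unit be flat with output $a$. All these functions satisfy the curvature condition of [1].

Suppose that unit 2 credits an amount $t\in[0,a)$ to unit 1 in each term. The budget of unit 1 then evolves by

$$x\ \mapsto\ \frac{(1-a)x+a^2+t}{(1-a)x+a^2+1-a}.$$

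This map is increasing, concave and positive at zero. Its iterates therefore converge to its positive fixed point, which satisfies

$$(x-a)\big(a+(1-a)x\big)=t.$$

For $t=0$, every unit ends up with $1/N$. For $t=a/2$, the left side is at most $(x-a)(x+a)\le x^2$, so $x\ge1/\sqrt{2N}$. The pair has multiplied its funds by at least $\sqrt{N/8}$.

## III. Dishonest pairs

In the example, the gift is reinvested again and again, and the rule reacts too strongly to a small rise in the apparent productivity of unit 1. An efficient policy must react to some extent, though, since it has to move an outstanding unit from a budget near $1/N$ to a sizeable part of the total. Our main result quantifies this conflict.

**Theorem 1.** *Suppose that a regular policy for $N$ units has efficiency at least $\rho$ and gain $R_2\le R<\infty$. Then, for every $\gamma>1$,*

$$\ln(\rho N)\ \le\ \Big[2+(1+\gamma^2R)\ln\frac{\gamma}{\rho}\Big]\ \ln\frac{\gamma^3R}{(\gamma-1)^2}. \tag{3}$$

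For large $R$, this reads approximately $\ln(\rho N)\le R\ln R\,\ln(1/\rho)$. A bounded gain thus forces the efficiency to decay polynomially in $N$, and a constant efficiency forces $R=\Omega(\ln N/\ln\ln N)$.

The proof, in Appendix B, runs the fraud backwards. We start with one outstanding linear unit among ordinary ones, so that efficiency obliges the policy to fund it. The same declarations could have come from a slightly weaker unit helped by a flat *donor*. If that pair behaves honestly, it must therefore still receive a fraction $1/R$ of the money.

The policy may direct this money to either member. We choose the size of the donor so that, in both cases, the recipient returns less output per euro than the original unit did. We then repeat the argument with that recipient and a fresh donor.

Each round lowers the return by a factor close to $1-1/R$ and costs a factor $R^{1+o(1)}$ in funding. After about $R\ln(1/\rho)$ rounds, the recipient is no better than an ordinary unit, and ordinary units can receive only about $1/N$ on average.

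## IV. The damped rule of three

Fix $\varepsilon>0$ and put $\beta=1/(1+\varepsilon)$. The *damped rule of three* starts from equal budgets and sets

$$x_i^{k+1}=\frac{(d_i^k)^\beta}{P_k},\qquad P_k=\sum_j(d_j^k)^\beta . \tag{4}$$

If $P_k=0$, it divides the budget equally. Shares proportional to a power are familiar from Tullock's contests [7], and the square root appears as an example in [3]. Here we analyze their repeated use when awards generate output.

**Theorem 2.** *The damped rule of three is regular and has efficiency at least $1/(1+N^{1-\beta})$. For every $m$, its gain is finite and satisfies*

$$(R_m-1)\ln\frac{R_m-1}{m}\ \le\ \frac1\varepsilon . \tag{5}$$

We use the convention $0\ln0=0$. The proof is in Appendix C. Since the population is finite, it must also cover coalitions that release a burst of results in order to depress the later output of their competitors.

As an illustration, take $N=10^4$ and choose $\varepsilon$ so that $N^{1-\beta}=2$. The damped rule then guarantees one third of the optimum and has $R_2<9.5$. Under the undamped rule, the pair in the example gains a factor above $35$.

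Together, Theorems 1 and 2 determine the trade-off.

**Corollary 1.** *Fix $m\ge2$ and let $N\to\infty$.*

*(i) For fixed $\rho\in(0,1/2)$,*

$$\frac{1-o(1)}{\ln(1/\rho)}\,\frac{\ln N}{\ln\ln N}\ \le\ R_m^\star(N,\rho)\ \le\ \frac{1+o(1)}{\ln(1/\rho-1)}\,\frac{\ln N}{\ln\ln N}.$$

*The lower bound holds for every fixed $\rho\in(0,1)$.*

*(ii) If $\rho\to0$ and $\Lambda=\ln N/\ln(1/\rho)\to\infty$, then*

$$R_m^\star(N,\rho)=(1+o(1))\,\frac{\Lambda}{\ln\Lambda}.$$

*The damped rule of three attains both upper bounds.*

*Proof.* Fix $\gamma>1$ and apply (3) with $R=R_m\ge R_2$. In both regimes it forces $R\to\infty$ and

$$R\ln R\ \ge\ (1-o(1))\,\frac{\ln N}{\gamma^2\ln(\gamma/\rho)}.$$

Solving for $R$ and then letting $\gamma\downarrow1$ gives the lower bounds.

For the upper bounds, choose $\varepsilon$ so that $N^{1-\beta}=1/\rho-1$. Then $1/\varepsilon\le A$, where $A=\ln N/\ln(1/\rho-1)\to\infty$. Eq. (5) gives $R_m\le(1+o(1))A/\ln A$. ∎

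## V. Coalitions of arbitrary size

By Theorem 2, a bounded gain for pairs is compatible with efficiency of order $N^{-\delta}$, for any fixed $\delta>0$. If the size of coalitions is unrestricted, almost nothing of this remains.

**Theorem 3.** *Suppose that a regular policy for $N$ units has efficiency at least $\rho$ and gain $R_N\le R<\infty$. Then*

$$\rho\ \le\ 6\,(8R)^{12R+4}\ \frac{(\ln N)^3}{N}. \tag{6}$$

In particular, a regular policy that no coalition can cheat improves on the guarantee of equal division by at most a factor $O(\ln^3N)$. The proof is in Appendix D.

For the converse we use a variant of (4) whose denominator cannot fall quickly. The *ratchet rule* is the damped rule with $P_k$ replaced by

$$P_k=\max_{l\le k}\ \frac{l+1}{k+1}\sum_j(d_j^l)^\beta . \tag{7}$$

It may leave part of the budget unspent. When all units are honest, that part tends to zero.

**Theorem 4.** *The ratchet rule is regular and has efficiency at least $1/(1+N^{1-\beta})$. Its gain is finite and satisfies*

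$$(R_N-1)\ln\frac{R_N-1}{2}\ \le\ N^{\varepsilon}\Big(1+\frac2\varepsilon\Big). \tag{8}$$

The proof is in Appendix E.

**Corollary 2.** *Fix $\alpha\in(0,1)$ and $\rho_0\in(0,1/2)$. As $N\to\infty$, uniformly for $N^{\alpha-1}\le\rho\le\rho_0$,*

$$R_N^\star(N,\rho)=\Theta\Big(\frac{\ln N}{\ln\ln N}\Big).$$

*Proof.* Eq. (6) gives $(12R+4)\ln(8R)\ge(\alpha-o(1))\ln N$, which is the lower bound. For the upper bound, choose $\varepsilon$ so that $N^{1-\beta}=1/\rho_0-1$. Then $N^\varepsilon=O(1)$ and $1/\varepsilon=O(\ln N)$, and (8) applies. ∎

## VI. Discussion

### A. Assumptions behind the lower bounds

Condition (a) ensures that a donor can keep working. Our donors have a jump at zero funding, but the jump is unnecessary if the policy guarantees a fixed minimum budget $X^->0$, however small. A flat function of height $a$ can then be replaced by the continuous function $a\min(1,x/X^-)$.

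Condition (b) and the initial stock allow a coalition with a surplus on average to survive temporary deficits. The stock required depends on the policy and the population. Our bounds therefore do not address an agency that knows a limit on that stock, or a policy whose time averages never settle. Nor do they address randomized policies, or policies that cut honest units off entirely.

We judge a coalition by its joint funding, and the donor alone may lose. This is the relevant measure when the members share a host institution or can compensate each other. All our bounds concern the worst case over populations, and they do not predict how common such behavior would be.

### B. Remaining gaps

For fixed $\rho<1/2$, the two constants in Corollary 1(i) differ, although their ratio tends to one as $\rho\to0$. For $\rho\ge1/2$, the lower bound applies but we have no matching policy. It would also be interesting to know whether a lottery, drawn after coalitions have formed, can combine constant efficiency with a bounded expected gain.

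## VII. Conclusion

Among regular policies, the combination of constant efficiency and security found in [1] cannot be extended from individuals to pairs, even if pairs are allowed any constant factor of gain. The unavoidable gain grows slowly, however. For any constant efficiency below one half, a change of exponent in the rule of three reduces the gain of a pair from at least $\sqrt{N/8}$ to order $\ln N/\ln\ln N$. No regular policy achieves a smaller order, whatever its memory.

## Appendix A: Tools for the lower bounds

For a linear function $f(x)=sx$, write $f[x]=sx$. For a flat function of height $a$, write $f[x]=a$, also when $x=0$. Thus $f[x]$ is the long-run output of $f$ along any sequence of positive budgets with average $x$.

**Lemma 1 (imitation).** *Consider a regular policy with $R_m\le R$. Let the populations $g$ and $h$ differ only on a set $C$ with $|C|\le m$, on which both consist of linear or flat functions. If*

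$$\sum_{i\in C}g_i[\bar x_i(h)]>\sum_{i\in C}h_i[\bar x_i(h)],$$

*then $\bar x_C(g)\ge\bar x_C(h)/R$.*

*Proof.* Let $x^k$ be the budgets of the honest population $h$. By regularity and the hypothesis, the sum

$$\sum_{k<T}\sum_{i\in C}\big(g_i(x_i^k)-h_i(x_i^k)\big),$$

divided by $T$, has a positive limit. The sum is hence bounded below by $-g^+$ for some finite $g^+\ge0$.

In the population $g$, let $C$ start with this stock and declare $d_i^k=h_i(x_i^k)$. The policy sees the honest history of $h$, so it awards the budgets $x^k$, and (1) holds. The coalition receives $\bar x_C(h)$ on average. Now apply (2). ∎

To handle policies that treat identical units differently, we use the standard device of random relabeling. A *roster* assigns a productivity function to each of $N$ *roles*. One uniformly random bijection between roles and units, the same for all rosters, turns each roster into a population.

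The honest long-run budget of a role is then a random variable in $[0,1]$ with finitely many values. Lemma 1 applies separately to each outcome of the bijection.

Exchanging two roles with the same function leaves the population unchanged, so their budgets have the same distribution. Consequently,

$$\text{if } n \text{ roles share a function, their expected budgets are equal and at most } 1/n. \tag{A1}$$

The size of a donor has to be chosen without knowing the bijection. The following elementary fact makes this possible.

**Lemma 2.** *Let $Y\ge0$ take finitely many values, let $\gamma>1$, and suppose that $z_0\Pr(Y\ge z_0)\ge c>0$. Then there is $z\ge z_0\ge c$ with*

$$z\Pr(z\le Y<\gamma z)\ \ge\ (1-1/\gamma)\,c.$$

*Proof.* Let $z$ maximize $z\Pr(Y\ge z)$ on $[z_0,\infty)$. Comparison with $\gamma z$ gives $\Pr(Y\ge\gamma z)\le\Pr(Y\ge z)/\gamma$, and the claim follows by subtraction. ∎

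## Appendix B: Proof of Theorem 1

### 1. Parameters

Put

$$M=1+\gamma^2R,\qquad K=\frac{\gamma^3R}{(\gamma-1)^2},\qquad S=\frac\gamma\rho,\qquad L=\lfloor M\ln S\rfloor+1.$$

We will show that $\rho N\le K^{L+1}$, which implies (3). Since $K\ge27/4$, we have $L\le K^{L+1}/2$. We may therefore assume $N>L$.

Define

$$r_t=Se^{-t/M},\qquad c_t=\frac{\gamma-1}{2S}K^{-t},\qquad u=\frac{\gamma-1}{\gamma R},\qquad v=\frac1{\gamma R}.$$

Then $r_t\ge1$ for $t<L$, and $r_L<1$. Moreover,

$$u+v=\frac1R,\qquad \frac1u+\frac1v=\Big(1-\frac1\gamma\Big)K. \tag{B1}$$

Let $\delta=1-e^{-1/M}<1/M$, so that $r_{t+1}=(1-\delta)r_t$. Put

$$\kappa=(1-\delta)v-\delta\gamma=v(1-\delta M)>0.$$

Choose $\xi>0$ with $\xi<\kappa c_L$ and $L\xi\le(\gamma-1)/2$.

### 2. The chain of rosters

For $t=0,\dots,L$ we construct a roster of linear and flat functions. It has

- $N-L-1$ *ordinary* roles, with function $x$;
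- $L-t$ *spare* roles, flat of height $\xi$;
- $t$ *retired* roles;
- one *active* role.

The function $f$ and the budget $Y$ of the active role will satisfy, for some $z_t>0$,

$$z_t\Pr(Y\ge z_t)\ge c_t,\qquad f[Y]\le r_tY\ \text{ whenever } Y\ge z_t. \tag{B2}$$

For $t=0$, take $f(x)=Sx$. The long-run total output is at most $SY+1+L\xi$, and efficiency requires it to be at least $\rho S=\gamma$. Hence $Y\ge c_0$ for every bijection, and (B2) holds with $z_0=c_0$.

Suppose that (B2) holds for some $t<L$. Lemma 2 provides $z\ge z_t\ge c_t$ such that the event $E=\{z\le Y<\gamma z\}$ satisfies

$$z\Pr(E)\ge(1-1/\gamma)c_t. \tag{B3}$$

Form a new roster by making two changes. The active role receives the linear function $r_{t+1}x$. One spare role, the donor, receives the flat function of height $r_{t+1}vz$.

Evaluate the joint output of these two roles at the budgets of the old roster. On $E$, the new functions exceed the old ones by at least

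$$r_{t+1}Y+r_{t+1}vz-r_tY-\xi\ \ge\ r_tz\big[(1-\delta)v-\delta\gamma\big]-\xi\ \ge\ \kappa c_L-\xi\ >\ 0.$$

Let $Y'$ and $Y''$ be the budgets of the linear role and the donor in the new roster. By Lemma 1, on $E$ we have $Y'+Y''\ge z/R=uz+vz$. Together with (B1) and (B3), this gives

$$\Pr(Y'\ge uz)+\Pr(Y''\ge vz)\ \ge\ \Pr(E)\ \ge\ \frac{c_{t+1}}{uz}+\frac{c_{t+1}}{vz}.$$

At least one of the following cases therefore occurs.

- $uz\Pr(Y'\ge uz)\ge c_{t+1}$. We keep the linear role active, retire the donor, and set $z_{t+1}=uz$.
- $vz\Pr(Y''\ge vz)\ge c_{t+1}$. We make the donor active, retire the linear role, and set $z_{t+1}=vz$. The donor's output $r_{t+1}vz$ is at most $r_{t+1}Y''$ whenever $Y''\ge z_{t+1}$.

In either case, (B2) holds for $t+1$.

### 3. The last step

In roster $L$, change the function of the active role to $x$. On the event $Y\ge z_L$ we have $f[Y]\le r_LY<Y$. By Lemma 1, the new budget of this role is then at least $z_L/R$. Its expectation is hence at least $c_L/R$.

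At least $N-L$ roles now share the function $x$, so (A1) gives $c_L/R\le1/(N-L)$. Equivalently,

$$\rho(N-L)\ \le\ \frac{2\gamma R}{\gamma-1}K^L=\frac{2(\gamma-1)}{\gamma^2}K^{L+1}\ \le\ \frac12K^{L+1}.$$

Adding $\rho L\le K^{L+1}/2$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

### 1. Convergence and efficiency

Monotonicity and concavity imply that, for $x,x'>0$,

$$g_i(x)/g_i(x')\ \text{ lies between } 1 \text{ and } x/x'. \tag{C1}$$

The function $g_i(x)^\beta/x=(g_i(x)/x)^\beta x^{\beta-1}$ is continuous on $(0,\infty)$ and decreases strictly from $\infty$ to $0$. Call its inverse $D_i$, so that $g_i(D_i(P))^\beta=P\,D_i(P)$.

There is a unique $P^\sharp$ with $\sum_iD_i(P^\sharp)=1$. Put $x_i^\sharp=D_i(P^\sharp)$. A change in the unit of output affects neither the damped rule nor the ratchet rule, so we may assume $P^\sharp=1$. Then, by (C1),

$$g_i(x_i^\sharp)=(x_i^\sharp)^{1+\varepsilon},\qquad g_i(x)\le(x_i^\sharp)^\varepsilon\,(x_i^\sharp+x)\quad\text{for all }x\ge0. \tag{C2}$$

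For an honest unit $j$, let

$$a_j^k=x_j^k/x_j^\sharp,\qquad \tau_j^k=\big(g_j(x_j^k)/g_j(x_j^\sharp)\big)^\beta.$$

Its budgets are positive, and

$$a_j^{k+1}=\tau_j^k/P_k,\qquad \tau_j^k\ \text{ lies between } 1 \text{ and } (a_j^k)^\beta. \tag{C3}$$

If everyone is honest, then $\min_ja_j^k\le1\le\max_ja_j^k$. By (C3), each term multiplies $\ln(\max_ja_j^k/\min_ja_j^k)$ by at most $\beta$. Hence $x^k\to x^\sharp$, and the policy is regular.

The limiting output is $g^\sharp=\sum_i(x_i^\sharp)^{1+\varepsilon}$, which is at least $N^{-\varepsilon}$ by convexity. Using (C2) and $\varepsilon\beta=1-\beta$, we obtain

$$g^\star\ \le\ g^\sharp+\max_i(x_i^\sharp)^\varepsilon\ \le\ g^\sharp+(g^\sharp)^{1-\beta}\ \le\ g^\sharp\,(1+N^{1-\beta}). \tag{C4}$$

### 2. The gain

Fix a coalition $C$ with $|C|\le m$, and a strategy. Write

$$y=\sum_{i\in C}x_i^\sharp,\qquad y_k=\sum_{i\in C}x_i^k,\qquad b_k=\sum_{i\in C}(d_i^k)^\beta.$$

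Let $Ry$ be the limit superior of the time averages of $y_k$. We may assume $R>1$. Then $y\le1/R<1$, so some unit lies outside $C$.

We control the effect of the coalition on the other units with a relative-entropy potential, a tool familiar from proportional response dynamics [8]. Let $\varphi(a)=a-1-\ln a\ge0$ and

$$V_k=\sum_{j\notin C}x_j^\sharp\,\varphi(a_j^k).$$

Since $\tau_j^k$ lies between $1$ and $a_j^k$, we have $\varphi(\tau_j^k)\le\varphi(a_j^k)$. We also have the identities

$$\varphi(\tau/P)=\varphi(\tau)+\tau/P-\tau+\ln P,$$

$$\sum_{j\notin C}x_j^\sharp\tau_j^k=P_k-b_k,\qquad \sum_{j\notin C}x_j^\sharp\tau_j^k/P_k=1-y_{k+1}.$$

It follows that

$$V_{k+1}-V_k\ \le\ b_k-y_{k+1}+\big[1-P_k+(1-y)\ln P_k\big].$$

The bracket is largest at $P_k=1-y$, where it equals $y+(1-y)\ln(1-y)\le y^2$. Summing over $k$, we find

$$\frac1T\sum_{k<T}b_k\ \ge\ \frac1T\sum_{k<T}y_{k+1}-y^2-\frac{V_0}T. \tag{C5}$$

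Let $T\to\infty$ along a subsequence on which the averages of $y_k$ tend to $Ry$. The right side of (C5) tends to $y(R-y)\ge y(R-1/R)$.

By convexity, the coalition declares at least $m^{-\varepsilon}b_k^{1+\varepsilon}$ in term $k$. By (C2), it produces at most $y^\varepsilon(y+y_k)$. Constraint (1) and Jensen's inequality thus give

$$m^{-\varepsilon}\,y^{1+\varepsilon}(R-1/R)^{1+\varepsilon}\ \le\ y^{1+\varepsilon}(1+R).$$

Since $R-1/R=(R-1)(R+1)/R\ge R-1$, we conclude that

$$\Big(\frac{R-1}m\Big)^\varepsilon\ \le\ \frac R{R-1}\ \le\ e^{1/(R-1)}.$$

Taking logarithms, and then the supremum over populations, coalitions and strategies, proves (5). ∎

## Appendix D: Proof of Theorem 3

Put

$$L=\lfloor6R\rfloor+1,\quad H=R(8R)^L,\quad n=\lceil4H\ln N\rceil,\quad J=\lceil\log_2N\rceil,\quad \xi=\frac1{NL}.$$

We have $L\le n\le(8R)^{6R+2}\ln N$ and $J\le3\ln N$. It therefore suffices to prove $\rho\le2n^2J/N$. Assume the contrary. Since $\rho\le1$, this implies $N>4nJ$.

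Call a role *strong* if its function is $x$, and *weak* if it is $\xi x$. In a roster with strong roles, let $\mu$ be their common expected budget.

**Claim.** *Suppose that a roster has at least $n$ strong roles, at least $N/2+L$ weak roles, and $\mu>n/N$. Then there is a roster with a strong role of expected budget at least $2\mu$, in which the number of strong roles has fallen by at most $n$ and the number of weak roles by at most $L$.*

*Proof.* Let $G$ be a set of $n$ strong roles and $Y_G$ their joint budget. Put $c_0=\max_{z>0}z\Pr(Y_G\ge z)$. Then

$$n\mu=\int_0^1\Pr(Y_G\ge z)\,dz\ \le\ \frac1N+c_0\ln N.$$

As $n\mu\ge2/N$, this gives $c_0\ge n\mu/(2\ln N)\ge2H\mu$.

For $0\le t\le L$, set $c_t=c_0(8R)^{-t}$ and $s_t=1-t(1-\xi)/L$. Then

$$c_t\ge2R\mu>2n/N. \tag{D1}$$

We say that stage $t$ has been reached if all roles in $G$ have the function $s_tx$ and $z_t\Pr(Y_G\ge z_t)\ge c_t$ for some $z_t$. The given roster is at stage $0$.

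Suppose that stage $t<L$ has been reached. Lemma 2, with $\gamma=2$, gives $z\ge c_t>1/N$ such that $E=\{z\le Y_G<2z\}$ satisfies $z\Pr(E)\ge c_t/2$.

Lower the slope of the roles in $G$ to $s_{t+1}$, and turn one weak role into a flat donor of height $3z/L$. On $E$, at the old budgets, the output lost by $G$ and by the former weak role is at most $2z/L+\xi<3z/L$. By Lemma 1, the new joint budget of $G$ and the donor is at least $z/R$ on $E$.

Put $z'=z/(2R)$. Then either $G$ or the donor has a new budget $Y'$ with

$$z'\Pr(Y'\ge z')\ \ge\ z'\Pr(E)/2\ \ge\ c_{t+1}.$$

If this holds for $G$, stage $t+1$ has been reached.

Otherwise it holds for the donor. Its output is $3z/L<z'$, because $L>6R$. Make the donor strong and apply Lemma 1 on the event $Y'\ge z'$. Its expected budget becomes at least $c_{t+1}/R\ge2\mu$. We have altered only $G$ and at most $L$ weak roles, so this is the required roster.

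It remains to exclude that stage $L$ is reached. There the roles in $G$ are weak, and at least $N/2$ roles are weak in all. By (A1), $c_L\le\mathbb E\,Y_G\le2n/N$, which contradicts (D1). This proves the claim.

Now start with $nJ$ strong roles and $N-nJ$ weak ones. Here $g^\star=1$, and the weak roles together produce at most $\xi<\rho/2$. The strong roles must therefore receive at least $\rho/2$ in total, so $\mu\ge\rho/(2nJ)>n/N$.

Since $(n+L)J\le N/2$, the claim can be applied $J$ times in succession. It yields a role with expected budget greater than $2^Jn/N>1$, which is impossible. ∎

## Appendix E: Proof of Theorem 4

We keep the notation $D_j$, $x_j^\sharp$ and the normalization $P^\sharp=1$ of Appendix C.

### 1. Budgets of honest units

We first show that an honest unit $j$ satisfies

$$x_j^{k+1}\ \ge\ (1-o(1))\,D_j(P_k), \tag{E1}$$

whatever the other units declare. Its budgets are positive by induction, and so are the $P_k$.

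By (7), $P_{k-1}/P_k\le1+1/k$. By (C1), $D_j(P)/D_j(P')\le(P'/P)^{1/(1-\beta)}$ whenever $P\le P'$. As $D_j$ is decreasing, it follows that

$$D_j(P_k)\le(1+1/k)^{1/(1-\beta)}\,D_j(P_{k-1}).$$

Again by (C1),

$$\frac{D_j(P_k)}{x_j^{k+1}}=\Big(\frac{g_j(D_j(P_k))}{g_j(x_j^k)}\Big)^\beta\le\max\Big\{1,\frac{D_j(P_k)}{x_j^k}\Big\}^\beta.$$

The numbers $e_k=\max\{0,\ln(D_j(P_k)/x_j^{k+1})\}$ hence satisfy

$$e_k\le\beta e_{k-1}+\frac{\beta}{1-\beta}\ln(1+1/k).$$

They tend to zero, which proves (E1).

Suppose now that everyone is honest. Summing (E1) over $j$ gives $\sum_jD_j(P_k)\le1+o(1)$, so $\liminf P_k\ge1$.

Eq. (C3) remains valid for the ratchet rule. It shows that $\eta_k=\max\{0,\ln a_j^k\}$ satisfies $\eta_{k+1}\le\beta\eta_k+\max\{0,-\ln P_k\}$, so $\eta_k\to0$. Hence $\limsup_k\sum_j(d_j^k)^\beta\le1$, and (7) gives $\limsup P_k\le1$.

Thus $P_k\to1$ and $x^k\to x^\sharp$. The policy is regular, and its efficiency follows from (C4).

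### 2. The gain

Fix a coalition and a strategy, and define $y$, $y_k$ and $R$ as in Appendix C. We may assume $R>3$, since the left side of (8) is non-positive on $[1,3]$. All sums below run over $i\in C$.

In the terms with $P_k<1$, (E1) shows that the honest units receive at least $1-y-o(1)$. Therefore $y_{k+1}\le y+o(1)$ in those terms. In the remaining terms,

$$d_i^k=(P_kx_i^{k+1})^{1+\varepsilon}\ge(x_i^{k+1})^{1+\varepsilon}.$$

Choose a subsequence of horizons along which the averages of $y_k$ tend to $Ry$ and the limits

$$\tilde x_i=\lim\frac1T\sum_{k<T}x_i^{k+1},\qquad w_i=\lim\frac1T\sum_{k<T,\ P_k\ge1}x_i^{k+1}$$

exist. Then $0\le w_i\le\tilde x_i$ and $\sum_i(\tilde x_i-w_i)\le y$. In particular, $W=\sum_iw_i\ge(R-1)y$.

Put $q_i=\max\{x_i^\sharp,y/N\}$, so that $y/N\le q_i\le y$ and $Q=\sum_iq_i\le2y$. From (1), (C2) and Jensen's inequality,

$$\sum_iw_i^{1+\varepsilon}\ \le\ \sum_i(x_i^\sharp)^\varepsilon(x_i^\sharp+\tilde x_i)\ \le\ \sum_iq_i^\varepsilon w_i+2y^{1+\varepsilon}.$$

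Since $w(w^\varepsilon-q^\varepsilon)\ge\varepsilon q^\varepsilon w\ln(w/q)$ and $\sum_iq_i^{1+\varepsilon}\le2y^{1+\varepsilon}$, this implies

$$\sum_iq_i^\varepsilon\Big[w_i\ln\frac{w_i}{q_i}+\frac{q_i}2\Big]\ \le\ y^{1+\varepsilon}\Big(1+\frac2\varepsilon\Big).$$

Each bracket is non-negative, because $w\ln(w/q)\ge-q/e$. We may thus replace each factor $q_i^\varepsilon$ by $(y/N)^\varepsilon$, and then drop the terms $q_i/2$. The log-sum inequality yields

$$W\ln\frac WQ\ \le\ \sum_iw_i\ln\frac{w_i}{q_i}\ \le\ y\,N^\varepsilon\Big(1+\frac2\varepsilon\Big).$$

Finally, $W\ge(R-1)y\ge2y\ge Q$, so the left side is at least $(R-1)\,y\ln\frac{R-1}2$. Dividing by $y$ and taking the supremum over populations, coalitions and strategies proves (8). ∎

## References

[1] M. Navascués and C. Budroni, *Theoretical research without projects*, arXiv:1810.11387 (2018).

[2] B.-G. Ju, E. Miyagawa and T. Sakai, *Non-manipulable division rules in claim problems and generalizations*, J. Econ. Theory **132**, 1 (2007).

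[3] X. Chen, C. Papadimitriou and T. Roughgarden, *An axiomatic approach to block rewards*, arXiv:1909.10645 (2019).

[4] J. Schummer, *Manipulation through bribes*, J. Econ. Theory **91**, 180 (2000).

[5] N. Chen, X. Deng and J. Zhang, *How profitable are strategic behaviors in a market?*, in Proceedings of the European Symposium on Algorithms (2011).

[6] N. B. Shah, *How many submissions may an author make? A harmonic quota for submissions under coauthorship*, arXiv:2606.10293 (2026).

[7] G. Tullock, *Efficient rent seeking*, in *Toward a Theory of the Rent-Seeking Society* (Texas A&M University Press, 1980).

[8] L. Zhang, *Proportional response dynamics in the Fisher market*, Theor. Comput. Sci. **412**, 2691 (2011).
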